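\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dom}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\e}{\mathrm{e}}

\title{Galerkin Convergence for Stochastic Neural Fields:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the spectral Galerkin approximation of an Amari-type neural field on a compact domain, with a Lipschitz gain function and additive trace-class noise. A theorem of Kuehn and Riedler asserts almost sure convergence, uniformly on bounded time intervals, in $L^2$ and, for sufficiently regular data, in the supremum norm. We obtain the $L^2$ statement in full from Gronwall's inequality and Dini's theorem, without any probabilistic estimate. The supremum-norm statement is false as printed, already for a constant kernel. We prove it under the original conditions on the noise and the initial value together with a condition that the original proof uses implicitly: the integral operator maps continuous functions to functions whose basis expansion converges uniformly to them. The probabilistic part of the proof consists of one chaining estimate for finite Gaussian sums, which we prove, and Doob's inequality.
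\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural field equations, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, describe the activity of a piece of cortex by a nonlocal evolution equation. When noise is added, many questions about such a model, for instance about transitions between metastable states, are most easily approached through a finite system of stochastic differential equations. One then has to know that the paths of the finite system approach those of the field.

Kuehn and Riedler \cite{KR} take up this question for the equation
\begin{equation}
\label{eq:intro}
dU_t(x)=\Bigl[-\alpha U_t(x)+\int_\dom w(x,y)f(U_t(y))\,dy\Bigr]dt+\epsilon\,dW_t(x),
\end{equation}
where $W$ is a $Q$-Wiener process. The main theorem proved in their paper, \cite[Thm.~8.1]{KR}, asserts that the Galerkin approximations in the eigenbasis of $Q$ converge almost surely in $C([0,T],L^2(\dom))$ and, under further conditions, in $C([0,T],C(\dom))$. Their argument follows the pathwise approach of Bl\"omker and Jentzen \cite{BJ}. It needs an a priori bound for the solution, norm convergence of the projected integral operator, and two lemmas on the stochastic convolution. These lemmas rest on the Kolmogorov--Chentsov theorem, the factorization method, a fractional Sobolev embedding and a Borel--Cantelli argument.

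Kuehn and T\"olle \cite[Thm.~2.11]{KT} use the $L^2$ statement in their construction of a gradient flow. Faugeras and Inglis \cite{FI} study well-posedness on unbounded domains. The work closest to ours is that of Avitabile \cite[Thms.~3.2, 3.3]{Av}, who bounds the error of a projection method for a deterministic neural field by the projection error of the exact solution. He also treats separately the case in which the projections do not converge strongly. Our Gronwall step is a variant of his argument.

The purpose of this paper is a short, self-contained proof of the theorem of Kuehn and Riedler, corrected where necessary. The linear part of \eqref{eq:intro} is bounded, so the stochastic convolution is not needed. We bound the Galerkin error by the projection error of a single continuous path, which does not depend on the truncation level. In $L^2(\dom)$ this projection error decreases to zero, and Dini's theorem finishes the proof. In $C(\dom)$ we also have to show that the series for $W$ converges uniformly. Its partial sums are continuous from the outset, so it suffices to estimate their suprema and apply Doob's inequality. None of the tools of the original proof listed above is invoked.

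The ideas in this last step are classical. Dyadic chaining is due to Kolmogorov; see \cite[Ch.~11]{LT}. Almost sure uniform convergence of Gaussian expansions, and the use of martingales and maximal inequalities to obtain it, go back at least to Walsh \cite{Walsh}, It\^o and Nisio \cite{IN}, and Jain and Kallianpur \cite{JK}. Liu \cite[Ex.~2.2]{Liu} treats random series of H\"older functions on an interval. We do not rely on any of these results.

\begin{remark}
The supremum-norm part of \cite[Thm.~8.1]{KR} cannot be proved as printed, because it is false (Example~\ref{ex:sine}). We prove it with compactness of the integral operator on $C(\dom)$ replaced by condition (C3) below. This condition follows from the operator norm convergence used in the original proof, so no case covered by that proof is lost. The $L^2$ part needs no correction. All references to \cite{KR} are to the arXiv text.
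\end{remark}

In Section~\ref{sec:model} we fix the model and the hypotheses. Section~\ref{sec:galerkin} introduces the approximation and states the convergence theorem. Section~\ref{sec:kernel} gives the counterexample and examines condition (C3), and Section~\ref{sec:outlook} collects some closing remarks. The whole proof of the theorem is in Appendix~\ref{app:proof}, which can be read directly after Section~\ref{sec:galerkin}.

\section{The Stochastic Amari Model}
\label{sec:model}

Let $\dom\subset\R^d$ be a compact set of positive measure, and let $\alpha,\epsilon>0$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\dom)$ and $\|\cdot\|_0$ for the supremum norm of $C(\dom)$. Put
\[
F(g)(x)=f(g(x)),\qquad Kg(x)=\int_\dom w(x,y)g(y)\,dy .
\]
The standing hypotheses are the following.
\begin{itemize}
\item[(H1)] The function $f:\R\to\R$ is Lipschitz with constant $L_f$.
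\item[(H2)] The operator $K$ is bounded on $L^2(\dom)$.
\item[(H3)] $W$ is a $Q$-Wiener process on $L^2(\dom)$, where $Qv_i=\lambda_i^2v_i$ for an orthonormal basis $(v_i)_{i\ge1}$ and $\sum_i\lambda_i^2<\infty$.
\end{itemize}
In \cite{KR} the operator $K$ is also assumed compact and self-adjoint, which we shall not need. Let $P^Ng=\sum_{i\le N}\langle g,v_i\rangle v_i$. A $Q$-Wiener process has continuous paths in $L^2(\dom)$, and
\begin{equation}
\label{eq:WN}
W^N_t:=P^NW_t=\sum_{i=1}^N\lambda_i\,\beta^i_t\,v_i
\end{equation}
with independent standard Brownian motions $\beta^i$; see \cite[Sec.~4.1]{DZ}.

For an initial value $U_0\in L^2(\dom)$ we read \eqref{eq:intro} as
\begin{equation}
\label{eq:U}
U_t=U_0+\int_0^t\bigl[-\alpha U_s+KF(U_s)\bigr]ds+\epsilon W_t .
\end{equation}
The drift is globally Lipschitz, so Picard iteration gives, path by path, a unique solution in $C([0,T],L^2(\dom))$. By variation of constants it is the mild solution used in \cite{KR}; see also \cite[Lemma~2.2]{KT}. If $K$ is bounded on $C(\dom)$, $U_0\in C(\dom)$ and the path of $W$ lies in $C([0,T],C(\dom))$, then the same iteration converges in $C([0,T],C(\dom))$, and \eqref{eq:U} holds in $C(\dom)$.

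For the supremum norm we use three more conditions.
\begin{itemize}
\item[(C1)] Each $v_i$ is Lipschitz with constant $L_i$, the series $\sum_i\lambda_i^2v_i^2$ converges in $C(\dom)$, and for some $\rho\in(0,1)$
\[
S:=\sup_{x\in\dom}\sum_{i=1}^\infty\lambda_i^2L_i^{2\rho}|v_i(x)|^{2(1-\rho)}<\infty .
\]
\item[(C2)] $U_0\in C(\dom)$ and $\|U_0-P^NU_0\|_0\to0$.
\item[(C3)] $K$ is bounded on $C(\dom)$ and $\|Kg-P^NKg\|_0\to0$ for every $g\in C(\dom)$.
\end{itemize}
Conditions (C1) and (C2) are exactly those of \cite[Thm.~8.1]{KR}. In place of (C3), that theorem assumes that $K$ is compact on $C(\dom)$.

\section{Galerkin Approximation}
\label{sec:galerkin}

The approximation of order $N$ is $U^N_t=\sum_{i\le N}u^{i,N}_tv_i$, where $u^{i,N}_0=\langle U_0,v_i\rangle$ and
\[
du^{i,N}_t=\bigl[-\alpha u^{i,N}_t+\langle KF(U^N_t),v_i\rangle\bigr]dt+\epsilon\lambda_i\,d\beta^i_t,\qquad i=1,\dots,N .
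\]
Equivalently,
\begin{equation}
\label{eq:UN}
U^N_t=P^NU_0+\int_0^t\bigl[-\alpha U^N_s+P^NKF(U^N_s)\bigr]ds+\epsilon W^N_t .
\end{equation}
We can now state the convergence theorem, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:main}
Assume \textup{(H1)--(H3)}, and let $U_0\in L^2(\dom)$ and $T>0$. Then
\begin{equation}
\label{eq:convL2}
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\|U_t-U^N_t\|_{L^2(\dom)}=0\qquad\text{a.s.}
\end{equation}
If \textup{(C1)--(C3)} hold as well, then $U\in C([0,T],C(\dom))$ almost surely and
\begin{equation}
\label{eq:convC}
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\|U_t-U^N_t\|_0=0\qquad\text{a.s.}
\end{equation}
\end{theorem}

\section{The Condition on the Kernel}
\label{sec:kernel}

This section explains the role of (C3) and is not needed for the proof of Theorem~\ref{thm:main}. We use Lemma~\ref{lem:noise} of the appendix, by which (C1) implies that almost surely $W^N\to W$ uniformly on $[0,T]\times\dom$.

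The proof in \cite{KR} deduces from the compactness of $K$ that $P^NK\to K$ in operator norm, by \cite[Lemma~12.1.4]{AH}. On $C(\dom)$ this conclusion would imply (C3). However, the cited lemma assumes that $P^Ng\to g$ for every $g$ in the space. That is automatic in $L^2(\dom)$ but not in $C(\dom)$, and the gap cannot be closed.

\begin{example}
\label{ex:sine}
Take
\[
\dom=[0,\pi],\qquad v_i(x)=\sqrt{2/\pi}\,\sin(ix),\qquad\lambda_i=2^{-i},\qquad w\equiv1,\qquad U_0=0,
\]
and $f(u)=(1+\e^{-u})^{-1}$. Since $|v_i|\le1$ and we may take $L_i=i$, condition (C1) holds. So does (C2). The operator $K$ is self-adjoint and of rank one, hence compact on $L^2(\dom)$ and on $C(\dom)$. Thus all hypotheses of \cite[Thm.~8.1]{KR} are met.

Every $v_i$ vanishes at $x=0$, so $U^N_t(0)=0$ and, almost surely, $W_t(0)=0$ for all $t\le T$. Evaluating \eqref{eq:U} at $x=0$ and solving the resulting scalar equation gives, for every $N$,
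\[
\|U_T-U^N_T\|_0\ \ge\ U_T(0)=\int_0^T\e^{-\alpha(T-s)}\int_0^\pi f(U_s(y))\,dy\,ds\ >\ 0 .
\]
Hence the convergence in \eqref{eq:convC} fails with probability one.
\end{example}

Under the printed hypotheses, the part of the interaction that the scheme discards,
\[
R^N_t=\int_0^t(K-P^NK)F(U^N_s)\,ds,
\]
is the only obstruction to uniform convergence.

\begin{proposition}
\label{prop:sharp}
Assume \textup{(H1)--(H3)}, \textup{(C1)} and \textup{(C2)}, and let $K$ be bounded on $C(\dom)$.
\begin{itemize}
\item[\textup{(i)}] For almost every path, $\sup_{t\le T}\|U_t-U^N_t\|_0\to0$ if and only if $\sup_{t\le T}\|R^N_t\|_0\to0$.
\item[\textup{(ii)}] If $f>0$ and $w(x,y)=h(x)h(y)$ with a continuous $h>0$, then \eqref{eq:convC} holds if and only if \textup{(C3)} does.
\end{itemize}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:UN} from \eqref{eq:U} gives
\begin{align*}
U_t-U^N_t={}&(U_0-P^NU_0)+\epsilon(W_t-W^N_t)+R^N_t\\
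&+\int_0^t\bigl[-\alpha(U_s-U^N_s)+K\bigl(F(U_s)-F(U^N_s)\bigr)\bigr]ds .
\end{align*}
The first two terms on the right tend to zero uniformly, almost surely. If $U-U^N$ does too, then so does the integral, and hence so does $R^N$. The converse follows from Gronwall's inequality. This proves (i).

In (ii), sufficiency of (C3) is part of Theorem~\ref{thm:main}. For necessity, note that $Kg=\langle g,h\rangle h$, so $R^N_T=c_N(h-P^Nh)$ with $c_N=\int_0^T\langle F(U^N_s),h\rangle\,ds$. If \eqref{eq:convC} holds, then $c_N\to\int_0^T\langle F(U_s),h\rangle\,ds>0$. By (i) we get $\|h-P^Nh\|_0\to0$, which is (C3).
\end{proof}

\begin{example}
The failure is not confined to bases that vanish on the boundary. Let $\dom=[0,2\pi]$ with the cosine basis of \cite[Ex.~2.1]{KR}. There is a continuous $4\pi$-periodic function whose Fourier series diverges at $0$ (du Bois-Reymond; see \cite[Ch.~II]{Ka}). Its even part plus a large constant is a positive continuous function $h$ whose cosine series diverges at $0$. By Proposition~\ref{prop:sharp}(ii), statement \eqref{eq:convC} fails for $w(x,y)=h(x)h(y)$ whenever $f$ is positive and Lipschitz and the noise and initial value satisfy (C1) and (C2).
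\end{example}

\begin{example}
For noise that arises from a perturbation of the gain function, as in \cite[Sec.~3]{KR}, one has $Kv_i=\pm\lambda_iv_i$. Suppose that (C1) holds, that $K$ is bounded on $C(\dom)$, and that $\dom$ is the closure of an open set. For $g\in C(\dom)$ and $M<N$, the Cauchy--Schwarz inequality gives
\[
\|P^NKg-P^MKg\|_0\le\Bigl\|\sum_{i>M}\lambda_i^2v_i^2\Bigr\|_0^{1/2}\,\|g\|_{L^2(\dom)} .
\]
So $P^NKg$ converges uniformly. Its limit equals $Kg$ almost everywhere, and therefore everywhere by continuity. In this setting (C3) is automatic, and Theorem~\ref{thm:main} yields the statement of \cite{KR} as printed.
\end{example}

\section{Outlook}
\label{sec:outlook}

The proof of \eqref{eq:convL2} uses nothing about $W$ except the continuity of its paths, so it applies to any additive noise with continuous paths in $L^2(\dom)$. It also applies on unbounded domains whenever $KF$ is a Lipschitz map of $L^2(\dom)$ into itself, which is a real restriction there \cite[Sec.~2.4]{FI}.

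Like \cite[Thm.~8.1]{KR}, Theorem~\ref{thm:main} makes no claim about rates, and we have not addressed the rate for the stochastic convolution stated in \cite[Lemma~A.1]{KR}. Estimate \eqref{eq:gronwall} below reduces the question of rates to the projection errors of the initial value, the interaction term and the noise.

\appendix
\section{Proof of the Convergence Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cX=L^2(\dom)$ for the first assertion and $\cX=C(\dom)$ for the second, and write $\|\cdot\|$ for the norm and the operator norm on $\cX$. Fix a path of $W$ in $C([0,T],\cX)$. In the second case we take it from the event of probability one given by Lemma~\ref{lem:noise} below. As explained in Section~\ref{sec:model}, $U$ then lies in $C([0,T],\cX)$, and so does
\[
Y_t:=U_0+\int_0^tKF(U_s)\,ds+\epsilon W_t .
\]
Subtracting \eqref{eq:UN} from \eqref{eq:U} gives
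\[
U_t-U^N_t=Y_t-P^NY_t+\int_0^t\bigl[-\alpha(U_s-U^N_s)+P^NK\bigl(F(U_s)-F(U^N_s)\bigr)\bigr]ds .
\]
By (H1) and Gronwall's inequality,
\begin{equation}
\label{eq:gronwall}
\sup_{t\le T}\|U_t-U^N_t\|\le\e^{(\alpha+L_f\|P^NK\|)T}\,\sup_{t\le T}\|Y_t-P^NY_t\| .
\end{equation}

\emph{Convergence in $L^2(\dom)$.} Here $\|P^NK\|\le\|K\|$. By Parseval's identity, the continuous functions $t\mapsto\|Y_t-P^NY_t\|$ decrease pointwise to zero. By Dini's theorem they converge uniformly on $[0,T]$, and \eqref{eq:convL2} follows.

\emph{Convergence in $C(\dom)$.} By (C3) and the uniform boundedness principle, $\sup_N\|P^NK\|<\infty$. Moreover,
\[
\sup_{t\le T}\|Y_t-P^NY_t\|_0\le\|U_0-P^NU_0\|_0+\int_0^T\|(K-P^NK)F(U_s)\|_0\,ds+\epsilon\sup_{t\le T}\|W_t-W^N_t\|_0 .
\]
The first term tends to zero by (C2), the second by (C3) and dominated convergence, and the third by Lemma~\ref{lem:noise}. This proves \eqref{eq:convC}.
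\end{proof}

It remains to prove the uniform convergence of the noise. We use Doob's inequality in the following form: a non-negative submartingale $(Z_n)$ satisfies $\P(\sup_nZ_n>\eta)\le\eta^{-1}\sup_n\E Z_n$ for all $\eta>0$.

\begin{lemma}
\label{lem:noise}
Assume \textup{(H3)} and \textup{(C1)}, and let $T>0$. Then almost surely $W\in C([0,T],C(\dom))$ and $\sup_{t\le T}\|W_t-W^N_t\|_0\to0$.
\end{lemma}

\begin{proof}
Let $D=[0,T]\times\dom\subset\R^{d+1}$, and let $\|\cdot\|_D$ be the supremum norm on $D$. Put
\[
b_M^2=\sup_{x\in\dom}\sum_{i>M}\lambda_i^2v_i(x)^2 .
\]
By (C1), $b_M\le b_0<\infty$ and $b_M\to0$. Fix $p>4(d+1)/\rho$. For $M<N$ let $X(t,x)=W^N_t(x)-W^M_t(x)$. This finite sum is a continuous centred Gaussian field on $D$. Constants $C$ below do not depend on $M$ or $N$.

\emph{Increments.} For $x,y\in\dom$,
\begin{align*}
|v_i(x)-v_i(y)|^2&\le(L_i|x-y|)^{2\rho}\bigl(|v_i(x)|+|v_i(y)|\bigr)^{2-2\rho}\\
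&\le4L_i^{2\rho}\bigl(|v_i(x)|^{2-2\rho}+|v_i(y)|^{2-2\rho}\bigr)|x-y|^{2\rho},
\end{align*}
an interpolation also used in \cite{KR}. Since the $\beta^i$ in \eqref{eq:WN} are independent, we obtain $\E X(t,x)^2\le Tb_M^2$ and
\[
\E|X(t,x)-X(t,y)|^2\le8TS|x-y|^{2\rho},\qquad\E|X(t,y)-X(s,y)|^2\le b_0^2|t-s| .
\]
As $D$ is bounded, the variance of $X(z)-X(z')$ for $z,z'\in D$ is at most $C|z-z'|^\rho$. It is also at most $4Tb_M^2$, and hence at most the geometric mean $Cb_M|z-z'|^{\rho/2}$ of the two bounds. The $L^p$ norm of a centred Gaussian variable is a fixed multiple of its standard deviation, so
\begin{equation}
\label{eq:moments}
\bigl(\E|X(z)|^p\bigr)^{1/p}\le Cb_M^{1/2},\qquad\bigl(\E|X(z)-X(z')|^p\bigr)^{1/p}\le Cb_M^{1/2}|z-z'|^{\rho/4}.
\end{equation}

\emph{Supremum over $D$.} For $k\ge0$ let $\cQ_k$ be the set of half-open dyadic cubes of side $2^{-k}$ that meet $D$. There are at most $C2^{k(d+1)}$ of them. For each such cube $q$ choose a point $z_q\in q\cap D$. Put $\Delta_q=X(z_q)$ if $k=0$, and $\Delta_q=X(z_q)-X(z_{q'})$ if $k\ge1$, where $q'\in\cQ_{k-1}$ is the cube containing $q$. Note that $|z_q-z_{q'}|\le C2^{-k}$. For $z\in D$, the sum of the $\Delta_q$ over the cubes containing $z$ telescopes, and by continuity it equals $X(z)$. Thus $\|X\|_D\le\sum_k\max_{q\in\cQ_k}|\Delta_q|$. Bounding each maximum by an $\ell^p$ norm and using Jensen's inequality and \eqref{eq:moments}, we get
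\begin{equation}
\label{eq:chain}
\E\|X\|_D\le\sum_{k\ge0}\Bigl(\sum_{q\in\cQ_k}\E|\Delta_q|^p\Bigr)^{1/p}\le Cb_M^{1/2}\sum_{k\ge0}2^{k(d+1)/p-k\rho/4}\le Cb_M^{1/2},
\end{equation}
where the series converges by the choice of $p$.

\emph{Supremum over $N$.} Fix $M$. At each point of $D$ the sequence $(W^N-W^M)_{N>M}$ is a martingale for the filtration $\sigma(\beta^1,\dots,\beta^N)$. The norm $\|W^N-W^M\|_D$ is the supremum of the absolute values of these martingales over a countable dense subset of $D$, and it is integrable by \eqref{eq:chain}. It is therefore a submartingale, and Doob's inequality gives, for $\eta>0$,
\[
\P\Bigl(\limsup_{N,N'\to\infty}\|W^N-W^{N'}\|_D>2\eta\Bigr)\le\P\Bigl(\sup_{N>M}\|W^N-W^M\|_D>\eta\Bigr)\le\frac{Cb_M^{1/2}}{\eta}.
\]
Letting $M\to\infty$ and then $\eta\to0$ shows that $(W^N)$ is almost surely a Cauchy sequence in $C(D)=C([0,T],C(\dom))$. Its limit represents $W_t$ for every $t\le T$, because $P^NW_t\to W_t$ in $L^2(\dom)$.
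\end{proof}

\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari. Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biol. Cybernet.}, 27:77--87, 1977.

\bibitem{AH} K.~Atkinson and W.~Han. \emph{Theoretical Numerical Analysis}. Springer, third edition, 2009.

\bibitem{Av} D.~Avitabile. Projection methods for neural field equations. \emph{SIAM J. Numer. Anal.}, 61, 2023. arXiv:2112.03244.

\bibitem{BJ} D.~Bl\"omker and A.~Jentzen. Galerkin approximations for the stochastic Burgers equation. \emph{SIAM J. Numer. Anal.}, 51:694--715, 2013.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, 1992.

\bibitem{FI} O.~Faugeras and J.~Inglis. Stochastic neural field equations: a rigorous footing. \emph{J. Math. Biol.}, 71, 2015. arXiv:1311.5446 (section numbers refer to the arXiv text).

\bibitem{IN} K.~It\^o and M.~Nisio. On the convergence of sums of independent Banach space valued random variables. \emph{Osaka J. Math.}, 5:35--48, 1968.

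\bibitem{JK} N.~C. Jain and G.~Kallianpur. Norm convergent expansions for Gaussian processes in Banach spaces. \emph{Proc. Amer. Math. Soc.}, 25:890--895, 1970.

\bibitem{Ka} Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. Cambridge University Press, third edition, 2004.

\bibitem{KR} C.~Kuehn and M.~G. Riedler. Large deviations for nonlocal stochastic neural fields. \emph{J. Math. Neurosci.}, 4, Article 1, 2014. arXiv:1302.5616.

\bibitem{KT} C.~Kuehn and J.~M. T\"olle. A gradient flow formulation for the stochastic Amari neural field model. \emph{J. Math. Biol.}, 79, 2019. arXiv:1807.02575.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Liu} X.~Liu. On the maximum of a type of random processes. arXiv:1606.05816, 2016.

\bibitem{Walsh} J.~B. Walsh. A note on uniform convergence of stochastic processes. \emph{Proc. Amer. Math. Soc.}, 18:129--132, 1967.

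\bibitem{WC} H.~R. Wilson and J.~D. Cowan. A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue. \emph{Kybernetik}, 13:55--80, 1973.

\end{thebibliography}

\end{document}
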